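\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Short Convergence Proof for Constrained Multi-Objective\\ Reinforcement Learning with Max-Min Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained max-min Multi-Objective Reinforcement Learning (MORL) can be solved by alternating soft value iteration with projected gradient steps on a weight vector. The main theorem of \citet{park26} states that the weights converge geometrically, up to an error proportional to the error in the $Q$-function. In this paper, we give a short, self-contained proof based on one formula, which writes the Lagrangian gap of a softmax policy as a sum of variances. The gradient, the smoothness constant, the Hessian, and the gradient error all follow from it. We also show that the printed theorem is false without two corrections: its error term lacks a factor $1/\beta$, where $\beta$ is the entropy coefficient, and its curvature constant must be taken over a set containing the iterates. We prove the corrected theorem with the same step size and rate, and remove a factor $(1+\gamma)\sqrt{|\cS|}$ from its error term.
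\end{abstract}

\section{Introduction}

Multi-Objective Reinforcement Learning (MORL) studies sequential decisions that are judged by several returns at once. The max-min criterion seeks fairness by maximizing the smallest return \citep{park24,byeon25}. When further quantities, such as energy use, must respect fixed budgets, the problem becomes constrained max-min MORL.

\citet{park26} reduce the entropy-regularized problem to minimizing a convex function $\cL$ of constraint weights $u$ and objective weights $w$. Their main result, Theorem~3.6, is a geometric convergence bound for projected gradient descent on $\cL$ with approximate $Q$-functions. Its proof has five stages. The implicit function theorem gives the gradient of $\cL$, and a second application gives the Hessian. A trace estimate on the Hessian gives smoothness. An imported Lipschitz estimate for softmax policies bounds the gradient error. Finally, the inexact proximal gradient theorem of \citet{schmidt11} gives the rate.

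In this paper, we observe that the first four stages ask the same question: how much is lost at weight $y$ by playing the softmax policy of the wrong $Q$-function? One application of Taylor's theorem answers it. If the wrong $Q$-function is the optimal one for another weight, the answer gives the gradient, smoothness, and the Hessian. If it is the output of the inner loop, the answer gives the gradient error.

The paper contributes the following:

$\bullet$ We prove the convergence theorem from a single gap formula. The only outside facts used are the contraction principle, elementary calculus, and basic properties of Euclidean projection.

$\bullet$ We obtain an error term with no explicit dependence on the number of states.

$\bullet$ We show by a two-state example that the printed statement needs two corrections. Our theorem implies the corrected statement for all parameter values.

\section{Background}

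Consider finite state and action sets $\cS$ and $\cA$, a transition kernel $T$, an initial distribution $\mu_0$, and a discount factor $\gamma\in[0,1)$. We stack $L$ constrained rewards $c$ and $K$ unconstrained rewards $r$ into $\phi=[c;r]:\cS\times\cA\to\R^d$, where $d=L+K$. Likewise, we write $z=[u;w]$ for the weights and $b=[C^{(1)};\dots;C^{(L)};\mathbf 0_K]$ for the thresholds. Let $r^{(i)}_{\max}$ be bounds on the absolute values of the reward components, not all zero, and let $\beta>0$ be the entropy coefficient. Set
\[
R:=\Big(\sum_{i=1}^d (r^{(i)}_{\max})^2\Big)^{1/2},\qquad \alpha:=\frac{R^2}{\beta(1-\gamma)^3}.
\]
This is the constant $\alpha$ of \citet{park26}. Unmarked norms are Euclidean, so $\|\phi(s,a)\|\le R$. We abbreviate $(Tv)(s,a):=\sum_{s'}T(s'|s,a)v(s')$.

A stationary policy $\pi$ has occupancy measure $\rho^\pi(s,a):=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$, with state marginal $\rho^\pi(s)$ and total mass $1/(1-\gamma)$. Telescoping over $t$ gives, for every $v:\cS\to\R$,
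\begin{equation}\label{eq:flow}
\sum_{s,a}\rho^\pi(s,a)\big[v(s)-\gamma(Tv)(s,a)\big]=\mu_0^\top v .
\end{equation}
Let $v^\pi(s)\in\R^d$ and $Q^\pi=\phi+\gamma Tv^\pi$ be the vector value functions of $\pi$, without entropy. Its return is $J(\pi):=\sum_{s,a}\rho^\pi(s,a)\phi(s,a)=\sum_s\mu_0(s)v^\pi(s)$, and its entropy is $\mathcal H(\pi):=-\sum_{s,a}\rho^\pi(s,a)\log\pi(a|s)\ge0$. Its Lagrangian is the affine function
\[
\ell_\pi(z):=z^\top g(\pi)+\beta\mathcal H(\pi),\qquad g(\pi):=J(\pi)-b .
\]

For a table $Q:\cS\times\cA\to\R$, define
\[
V_Q(s):=\beta\log\sum_a e^{Q(s,a)/\beta},\qquad \pi_Q(a|s):=e^{(Q(s,a)-V_Q(s))/\beta}.
\]
The map $Q\mapsto V_Q$ is monotone and commutes with adding constants, so it is nonexpansive in $\|\cdot\|_\infty$. Hence the soft Bellman update $Q\mapsto z^\top\phi+\gamma TV_Q$ is a contraction for each $z\in\R^d$. Let $Q^*_z$ be its fixed point, $v^*_z:=V_{Q^*_z}$, and $\pi^*_z:=\pi_{Q^*_z}$. Subtracting two fixed-point equations gives $\|Q^*_y-Q^*_z\|_\infty\le R\|y-z\|+\gamma\|Q^*_y-Q^*_z\|_\infty$, that is,
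\begin{equation}\label{eq:lip}
\|Q^*_y-Q^*_z\|_\infty\le\frac{R}{1-\gamma}\|y-z\| .
\end{equation}
With $\Delta^K$ the probability simplex in $\R^K$, the problem under study is
\begin{equation}\label{eq:dual}
\min_{z\in\R^L_+\times\Delta^K}\ \cL(z):=\mu_0^\top v^*_z-b^\top z .
\end{equation}
Note that $\cL$ is defined on all of $\R^d$.

\section{Analysis of Constrained Max-Min MORL}

\subsection{Theoretical Foundation}

We begin with the formula on which the whole analysis rests.

\begin{proposition}\label{prop:gap}
For every policy $\pi$ and every $y\in\R^d$, we have $\cL(y)\ge\ell_\pi(y)$. If $\pi=\pi_Q$ for a table $Q$, then
\begin{equation}\label{eq:gap}
\cL(y)-\ell_{\pi}(y)=\frac1{2\beta}\sum_s\rho^{\pi}(s)\Var_{a\sim p_s}\big[Q^*_y(s,a)-Q(s,a)\big]\ \le\ \frac{\|Q^*_y-Q\|_\infty^2}{2\beta(1-\gamma)},
\end{equation}
where $p_s=\pi_{Q+\theta_s(Q^*_y-Q)}(\cdot|s)$ for some $\theta_s\in(0,1)$. (Proof: See Appendix~\ref{app:gap}.)
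\end{proposition}

The table $Q$ and the weight $y$ in \eqref{eq:gap} can be chosen independently. For $Q=Q^*_z$, the bound \eqref{eq:lip} turns the right-hand side into $\frac\alpha2\|y-z\|^2$. Thus $\cL$ lies between an affine function and a paraboloid that touch at $z$. This identifies the gradient and the constant $\alpha$ without differentiating the Bellman equation.

\begin{proposition}\label{prop:reg}
The following hold for all $y,z,h\in\R^d$.
\begin{itemize}
\item[(a)] $\cL$ is differentiable, $\nabla\cL(z)=g(\pi^*_z)$, and
\begin{equation}\label{eq:sandwich}
0\le\cL(y)-\cL(z)-g(\pi^*_z)^\top(y-z)\le\frac\alpha2\|y-z\|^2 .
\end{equation}
\item[(b)] $\cL$ is twice continuously differentiable, and
\begin{equation}\label{eq:hess}
h^\top\nabla^2\cL(z)h=\frac1\beta\sum_s\rho^{\pi^*_z}(s)\Var_{a\sim\pi^*_z(\cdot|s)}\big[h^\top Q^{\pi^*_z}(s,a)\big]\le\alpha\|h\|^2 .
\end{equation}
\item[(c)] If $\|Q-Q^*_z\|_\infty\le\epsilon$, then $\displaystyle\|g(\pi_Q)-\nabla\cL(z)\|\le\frac{R\,\epsilon}{\beta(1-\gamma)^2}$.
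\end{itemize}
(Proof: See Appendix~\ref{app:reg}.)
\end{proposition}

\subsection{Algorithm and Convergence Analysis}\label{sec:conv}

Algorithm~1 of \citet{park26} starts from $z^0\in\cZ$. At weight $z^m$, it runs soft Bellman updates to obtain a table $Q^m$, and then takes the step
\begin{equation}\label{eq:alg}
z^{m+1}=\cP_\cZ\Big[z^m-\frac1\alpha\,g(\pi_{Q^m})\Big],\qquad\text{where }\ \|Q^m-Q^*_{z^m}\|_\infty\le\epsilon\quad(m\ge0).
\end{equation}
Here $m$ counts completed gradient steps, as in their proof, and $\cP_\cZ$ is Euclidean projection. Their pseudocode uses $\cZ=\R^L_+\times\Delta^K$. Their analysis uses strict feasibility to restrict $u$ to a compact box $\cC\subset\R^L_+$ containing the optimal multiplier. We allow both $\cZ=\R^L_+\times\Delta^K$ and $\cZ=\cC\times\Delta^K$, and we adopt their nondegeneracy condition.

\medskip
\noindent\textit{Assumption.} For each weight $z\in\cZ$, the vectors $Q^{\pi^*_z}(s,a)-v^{\pi^*_z}(s)$, $a\in\cA$, span $\R^d$ at some state $s$ with $\rho^{\pi^*_z}(s)>0$.

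\begin{theorem}\label{thm:main}
Let $z^*$ minimize $\cL$ over $\cZ$, and let $(z^m)$ satisfy \eqref{eq:alg}. Let $\cD\subseteq\cZ$ be a compact convex set containing $z^*$ and the iterates, and put $\lambda:=\min_{z\in\cD}\lambda_{\min}(\nabla^2\cL(z))$. Under the Assumption, $0<\lambda\le\alpha$, and for all $m\ge1$,
\begin{equation}\label{eq:main}
\|z^m-z^*\|\le\Big(1-\frac\lambda\alpha\Big)^m\|z^0-z^*\|+\frac1\beta\cdot\frac{R\,\epsilon}{\lambda(1-\gamma)^2}.
\end{equation}
(Proof: See Appendix~\ref{app:main}.)
\end{theorem}

If $\cZ=\cC\times\Delta^K$, or if the iterates stay in that set, we take $\cD=\cC\times\Delta^K$. Then $\lambda$ is exactly the constant of \citet{park26}. In the remaining case, a suitable $\cD$ can still be fixed before the run.

\begin{proposition}\label{prop:bounded}
Let $\cZ=\R^L_+\times\Delta^K$, and suppose that some policy $\bar\pi$ is strictly feasible, that is, $g_l(\bar\pi)>0$ for $1\le l\le L$. Then \eqref{eq:dual} has a minimizer $z^*$. Every sequence satisfying \eqref{eq:alg} stays in a closed ball around $z^*$ whose radius depends only on the problem data, $z^0$, and $\epsilon$. The intersection of this ball with $\cZ$ may serve as $\cD$. (Proof: See Appendix~\ref{app:bounded}.)
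\end{proposition}

For comparison, the bound printed in Theorem~3.6 of \citet{park26} is
\begin{equation}\label{eq:printed}
\|z^m-z^*\|\le\Big(1-\frac\lambda\alpha\Big)^m\|z^0-z^*\|+(1+\gamma)\sqrt{|\cS|}\cdot\frac{R\,\epsilon}{\lambda(1-\gamma)^2},
\end{equation}
with $\lambda$ taken over $\cC\times\Delta^K$. The derivation in their Appendix~F.3 needs two corrections. First, it applies a Lipschitz estimate in the logits to $Q$, although the logits are $Q/\beta$. Hence $\epsilon$ in \eqref{eq:printed} should be $\epsilon/\beta$. Second, it uses $\lambda$-strong convexity at every iterate, so the iterates must lie in the set defining $\lambda$. Section~\ref{sec:example} shows that the statement is false if either correction is omitted.

For every $\beta>0$, the bound \eqref{eq:main} implies the corrected statement, with an error term smaller by the factor $(1+\gamma)\sqrt{|\cS|}$. When $\beta(1+\gamma)\sqrt{|\cS|}\ge1$, it also gives the error term of \eqref{eq:printed} as printed.

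\section{Related Work}

\textbf{Max-min MORL} ~ \citet{park24} reduced entropy-regularized max-min MORL to convex minimization over weights, and \citet{byeon25} analyzed a regularized two-player version. The constrained problem, the algorithm, the Assumption, and the form of the convergence theorem are due to \citet{park26}. Parts (a) and (b) of Proposition~\ref{prop:reg}, applied with point masses for $\mu_0$, reprove their Theorems~3.3 and~3.4 and their Proposition~3.5.

\medskip\noindent
\textbf{Entropy-regularized RL} ~ The two ingredients of Proposition~\ref{prop:gap} are known, and we reprove both. The expression of the gap as a discounted KL divergence is the soft sub-optimality lemma \citep[Lemma~26]{mei20}. The Taylor expansion of a log-moment generating function is the usual proof of Hoeffding's lemma \citep{hoeffding63}, and the resulting bound on a KL divergence is the KL--logit inequality of \citet{mei20}. Our contribution is to keep the expansion as an equality and to apply it across two different weights, so that it supplies all the regularity of $\cL$. Covariance formulas for the Hessian also appear in finite-horizon inverse RL \citep{schlaginhaufen26} and in one-step constrained problems \citep{latham26}.

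\medskip\noindent
\textbf{Constrained RL} ~ Smoothness of the entropy-regularized dual was established by \citet{ying22}, \citet{li21}, and \citet{gladin23}. The first of these also starts from the soft sub-optimality lemma, but bounds the divergence from below and needs a coverage assumption and a perturbation theorem. The closest recent analysis is Section~3 of \citet{lu26}. For rewards in $[0,1]$ and without coverage, they obtain the constant $\alpha$, and they bound the gradient error of a $\delta$-suboptimal policy by $\sqrt{2\alpha\delta}$. The same inequality underlies our part (c). They take the gradient from Danskin's theorem and derive smoothness from Lipschitz continuity of the optimal policy in the multiplier. To reach Theorem~\ref{thm:main} along that route, one would also need the Hessian and a bound on $\delta$ in terms of $\epsilon$. Formula \eqref{eq:gap} replaces these four separate steps.

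\medskip\noindent
\textbf{Inexact Gradient Methods} ~ Viewing an approximate inner solution as an affine minorant with a small gap is the inexact-oracle idea of \citet{devolder14}. In place of the general theorem of \citet{schmidt11}, we use the classical averaged-Hessian argument \citep{polyak87}.

\section{A Tabular Counterexample}\label{sec:example}

In this section, we show that both corrections in Section~\ref{sec:conv} are necessary. Let $L=1$, $K=2$, $\gamma=\frac12$, $\cS=\{\pm1\}$, and $\cA=\{\pm1\}^3$, with any $\mu_0$. The action $a=(a_0,a_1,a_2)$ earns $\phi(s,a)=\beta a$ and leads to the state $a_1$. The threshold is $C^{(1)}=-\beta$, so the uniform policy is strictly feasible with slack $\beta$. We have $R=\sqrt3\,\beta$ and $\alpha=24\beta$.

Write $z=(z_0,z_1,z_2)=(u,w_1,w_2)$. The value $v^*_z$ is the same at both states, and the fixed-point equation gives
\[
\cL(z)=2\beta\sum_{i=0}^2\log(2\cosh z_i)+\beta u,\qquad \nabla^2\cL(z)=2\beta\,\mathrm{diag}\big(\cosh^{-2}z_i\big).
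\]
The unique solution of \eqref{eq:dual} is $z^*=(0,\frac12,\frac12)$. The centered action values are $\beta(a-\E_{\pi^*_z}[a])$, so the Assumption holds. With the uniform policy as the strictly feasible point, Appendix~F.2 of \citet{park26} gives $\cC=[0,4\log\cosh\frac12]\subset[0,1]$. Their constant is therefore $\lambda=2\beta/\cosh^2 1$.

\subsection{The Factor $1/\beta$}

Start at $z^0=z^*$, and apply one soft Bellman update to the table $Q^*_{z^*}(s,a)-2\beta s$. The result is $Q^0(s,a)=Q^*_{z^*}(s,a)-\beta a_1$, whose error is below $\epsilon:=2\beta$. Run all later inner loops to accuracy below $\epsilon$ as well. Since $\pi_{Q^0}(a|s)\propto e^{(a_2-a_1)/2}$, with $\tau:=\tanh\frac12$ we obtain
\[
g(\pi_{Q^0})=\beta\,(1,-2\tau,2\tau),\qquad z^1=\Big(0,\ \frac12+\frac\tau{12},\ \frac12-\frac\tau{12}\Big)
\]
for either choice of $\cZ$. Thus $\|z^1-z^*\|=\sqrt2\,\tau/12>0.05$, whatever the value of $\beta$. The right-hand side of \eqref{eq:printed} equals $6\sqrt6\,\beta\cosh^21<36\beta$. Hence \eqref{eq:printed} fails for every $\beta\le10^{-3}$, by a factor of order $1/\beta$.

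\subsection{The Set Defining $\lambda$}

Now fix any $\beta$ and $\epsilon$, and let $\cZ=\R_+\times\Delta^2$. Every policy satisfies $\|g(\pi)\|\le G:=R/(1-\gamma)+\|b\|$, so $\|z^1-z^*\|\ge\|z^0-z^*\|-G/\alpha$. If $\lambda>0$ does not depend on $z^0$, this contradicts \eqref{eq:printed} at $m=1$ for all large $u^0$, with or without the factor $1/\beta$.

\section{Conclusion}

We have derived the convergence guarantee for constrained max-min MORL from one variance formula for the Lagrangian gap. The proof keeps the step size, the nondegeneracy condition, and the rate of the original theorem. It corrects two points in the statement and removes the factor $(1+\gamma)\sqrt{|\cS|}$ from the corrected error term.

\appendix

\section{Proof of the Gap Formula}\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By definition, $\beta\log\pi^*_y(a|s)=y^\top\phi(s,a)+\gamma(Tv^*_y)(s,a)-v^*_y(s)$. Summing against $\rho^\pi$ and using \eqref{eq:flow} gives $\beta\sum_{s,a}\rho^\pi(s,a)\log\pi^*_y(a|s)=y^\top J(\pi)-\mu_0^\top v^*_y$. Therefore
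\begin{equation}\label{eq:kl}
\cL(y)-\ell_\pi(y)=\beta\sum_s\rho^\pi(s)\KL\big(\pi(\cdot|s)\,\|\,\pi^*_y(\cdot|s)\big)\ge0 .
\end{equation}
Now let $\pi=\pi_Q$ and fix $s$. Put $X(a):=(Q^*_y(s,a)-Q(s,a))/\beta$ and $f(\theta):=\log\sum_a\pi(a|s)e^{\theta X(a)}$. Then $f(0)=0$, and $f'(\theta)$ and $f''(\theta)$ are the mean and variance of $X$ under
\[
\pi(a|s)\,e^{\theta X(a)-f(\theta)}=\pi_{Q+\theta(Q^*_y-Q)}(a|s).
\]
At $\theta=1$ this distribution is $\pi^*_y(\cdot|s)$, so the divergence in \eqref{eq:kl} equals $f(1)-f'(0)$. By Taylor's theorem, this is $\frac12f''(\theta_s)$ for some $\theta_s\in(0,1)$, which proves the equality in \eqref{eq:gap}. The inequality follows from $\Var X\le\|X\|_\infty^2$ and $\sum_s\rho^\pi(s)=1/(1-\gamma)$.
\end{proof}

\section{Proof of Smoothness and the Gradient Error Bound}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) Take $Q=Q^*_z$ in \eqref{eq:gap}. By \eqref{eq:lip},
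\[
0\le\cL(y)-\ell_{\pi^*_z}(y)\le\frac{R^2\|y-z\|^2}{2\beta(1-\gamma)^3}=\frac\alpha2\|y-z\|^2 .
\]
Setting $y=z$ gives $\ell_{\pi^*_z}(z)=\cL(z)$, so $\ell_{\pi^*_z}(y)=\cL(z)+g(\pi^*_z)^\top(y-z)$. This proves \eqref{eq:sandwich}, and hence $\nabla\cL(z)=g(\pi^*_z)$.

(b) Part (a) holds for every $\mu_0$ and $b$. With $\mu_0$ the point mass at $s$ and $b=0$, it reads $\nabla v^*_z(s)=v^{\pi^*_z}(s)$. Since $Q^*_z=z^\top\phi+\gamma Tv^*_z$, we get
\[
\nabla Q^*_z(s,a)=Q^{\pi^*_z}(s,a).
\]
The right-hand side is a smooth function of the table $Q^*_z$. Indeed, softmax is smooth, and so is $\pi\mapsto v^\pi=(I-\gamma T^\pi)^{-1}\phi^\pi$, where $T^\pi$ and $\phi^\pi$ are the $\pi$-averages of $T$ and $\phi$; the inverse exists because $T^\pi$ is stochastic and $\gamma<1$. As $Q^*_z$ is continuous in $z$, the display shows that it is $C^1$, and then that it is $C^2$. Thus $\cL$ is $C^2$.

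Take $Q=Q^*_z$ and $y=z+th$ in the equality in \eqref{eq:gap}, divide by $t^2/2$, and let $t\to0$. The left-hand side tends to $h^\top\nabla^2\cL(z)h$. On the right, $p_s\to\pi^*_z(\cdot|s)$ and $(Q^*_y-Q^*_z)/t\to h^\top Q^{\pi^*_z}$. This gives the equality in \eqref{eq:hess}, and \eqref{eq:sandwich} bounds the limit by $\alpha\|h\|^2$.

(c) Let $e:=g(\pi_Q)-\nabla\cL(z)$ and $y:=z+e/\alpha$. We use Proposition~\ref{prop:gap} at $y$, then \eqref{eq:sandwich}, and then \eqref{eq:gap} at $z$:
\[
0\le\cL(y)-\ell_{\pi_Q}(y)
\le\cL(z)-\ell_{\pi_Q}(z)-e^\top(y-z)+\frac\alpha2\|y-z\|^2
\le\frac{\epsilon^2}{2\beta(1-\gamma)}-\frac{\|e\|^2}{2\alpha}.
\]
Hence $\|e\|^2\le\dfrac{\alpha\epsilon^2}{\beta(1-\gamma)}=\dfrac{R^2\epsilon^2}{\beta^2(1-\gamma)^4}$.
\end{proof}

\section{Convergence Analysis}

\subsection{Proof of Convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
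Let $z\in\cD$ and $\|h\|=1$. By the Assumption, $h^\top Q^{\pi^*_z}(s,\cdot)$ is nonconstant at some state with $\rho^{\pi^*_z}(s)>0$. Since $\pi^*_z(\cdot|s)$ has full support, \eqref{eq:hess} gives $0<h^\top\nabla^2\cL(z)h\le\alpha$. Continuity and compactness yield $0<\lambda\le\alpha$.

The segment from $z^*$ to $z^m$ lies in $\cD$. Therefore $\nabla\cL(z^m)-\nabla\cL(z^*)=H_m(z^m-z^*)$, where the symmetric matrix $H_m:=\int_0^1\nabla^2\cL(z^*+t(z^m-z^*))\,dt$ has its eigenvalues in $[\lambda,\alpha]$. Optimality of $z^*$ gives $z^*=\cP_\cZ[z^*-\nabla\cL(z^*)/\alpha]$. Since $\cP_\cZ$ is nonexpansive, Proposition~\ref{prop:reg}(c) yields
\begin{align*}
\|z^{m+1}-z^*\|&\le\Big\|\Big(I-\frac{H_m}\alpha\Big)(z^m-z^*)\Big\|+\frac1\alpha\|g(\pi_{Q^m})-\nabla\cL(z^m)\|\\
&\le\Big(1-\frac\lambda\alpha\Big)\|z^m-z^*\|+\frac{R\,\epsilon}{\alpha\beta(1-\gamma)^2}.
\end{align*}
Iterating and using $\sum_{j\ge0}(1-\lambda/\alpha)^j=\alpha/\lambda$ proves \eqref{eq:main}.
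\end{proof}

\subsection{Existence of $\cD$ for Unrestricted Multipliers}\label{app:bounded}

This subsection is needed only when the iterates leave $\cC\times\Delta^K$, a case that the original proof does not cover.

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Choose $\nu>0$ with $g_l(\bar\pi)\ge\nu$ for $1\le l\le L$. For $z=[u;w]\in\cZ$, Proposition~\ref{prop:gap} gives
\[
\cL(z)\ge\ell_{\bar\pi}(z)\ge\nu\|u\|_1-\frac R{1-\gamma}.
\]
So the sublevel sets of $\cL$ in $\cZ$ are compact, and a minimizer $z^*$ exists. Let $G:=R/(1-\gamma)+\|b\|$ and $\delta:=\epsilon^2/(2\beta(1-\gamma))$. Let $\kappa$ be the largest distance from $z^*$ to a point of
\[
B:=\{z\in\cZ:\ \cL(z)\le\cL(z^*)+\delta+G^2/(2\alpha)\}.
\]
Write $\pi=\pi_{Q^m}$. We have $\|g(\pi)\|\le G$ and $\|z^{m+1}-z^*\|\le\|z^m-z^*-g(\pi)/\alpha\|$. If $z^m\in B$, the last norm is at most $\kappa+G/\alpha$. Otherwise, Proposition~\ref{prop:gap} gives
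\[
g(\pi)^\top(z^m-z^*)=\ell_\pi(z^m)-\ell_\pi(z^*)\ge\cL(z^m)-\delta-\cL(z^*)>\frac{G^2}{2\alpha},
\]
and expanding the square shows $\|z^{m+1}-z^*\|\le\|z^m-z^*\|$. By induction, $\|z^m-z^*\|\le\max\{\|z^0-z^*\|,\ \kappa+G/\alpha\}$ for all $m$.
\end{proof}

\end{document}
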